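# Near-Optimal Decentralized Riemannian Algorithm for Nonconvex Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax problems with orthogonality constraints appear in robust and fair learning, often with data spread over a network. For the nonconvex-strongly-concave case on the Stiefel manifold, Wu, Hu and Huang gave decentralized methods with complexities $O(\epsilon^{-2})$ and $O(\epsilon^{-4})$, whose constants grow at least like the fourth power of the condition number $\kappa=L/\mu$. We propose a single-loop accelerated method, Acc-DRGDA. Let $D$ bound the Riemannian gradients, let $\ell=L+D$, and let $\Delta$ bound the initial gap. Up to lower-order terms, each of the $n$ nodes makes
$$O\Big(\frac{\sqrt\kappa\,\ell\Delta}{\epsilon^2}+\frac{\ell^2\Delta\sigma^2}{n\mu\epsilon^4}\Big)$$
gradient calls of variance $\sigma^2$. The method uses $\tilde O(\sqrt\kappa\,\ell\Delta\epsilon^{-2}/\sqrt{1-\lambda})$ communication rounds, where $1-\lambda$ is the spectral gap. For $L\le D\le\kappa L$, we prove lower bounds for zero-respecting algorithms that match both complexities on rings up to absolute constants. They also show that the manifold problem is harder than its Euclidean counterpart. For $D=\kappa L$, the optimal powers of $\kappa$ in the two terms are $\kappa^{3/2}$ and $\kappa^3$, instead of $\kappa^{1/2}$ and $\kappa$.

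## Introduction

Robust principal component analysis and distributionally robust training with orthonormal weights are minimax problems whose primal variable has orthonormal columns. When the data are held by $n$ nodes that talk only to their neighbors, they take the form
$$\min_{x\in\mathcal M}\max_{y\in\mathcal Y}\ F(x,y)=\frac1n\sum_{i=1}^nf_i(x,y).\tag{1}$$
Here $\mathcal M=\mathrm{St}(d,r)=\{x\in\mathbb R^{d\times r}:x^\top x=I_r\}$ with $d\ge2$, the set $\mathcal Y$ is compact and convex, and $F$ is strongly concave in $y$. Node $i$ sees exact or stochastic gradients of $f_i$ only.

Wu, Hu and Huang (2023) introduced the first methods for (1), DRGDA and DRSGDA. When their four Lipschitz constants equal $L$, their theorems require a primal step of at most $1/(360\kappa^4L)$. Their bounds therefore ask for at least order $\kappa^4\epsilon^{-2}$ iterations, and their stochastic bound shows no gain from using more nodes. On one machine in Euclidean space, the optimal orders are $\sqrt\kappa\epsilon^{-2}$ and $\kappa\epsilon^{-4}$.

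Two obstacles stand between these results. Momentum amplifies the errors caused by disagreement between nodes. Also, Euclidean acceleration relies on a proximal term that makes the primal problem convex, which is impossible on $\mathcal M$. This leads to the following question.

> **How many gradients and communication rounds does Problem (1) require, and does the manifold change the answer?**

Our contributions are as follows.

1. With exact gradients, Acc-DRGDA needs $O(\sqrt\kappa\,\ell\Delta\epsilon^{-2})$ iterations, each with $O(\log(2\kappa)/\sqrt{1-\lambda})$ communication rounds. The constants do not depend on $d$, $r$ or $n$. Only the average $F$ has to be strongly concave.
2. With stochastic gradients of bounded variance, the iteration count is unchanged. The leading sample complexity per node is $O(\ell^2\Delta\sigma^2/(n\mu\epsilon^4))$, which is linear in $1/\mu$ and has linear speedup in $n$.
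3. We prove matching lower bounds on the Stiefel manifold itself. They show that the dependence on $D$, which Euclidean bounds do not have, is necessary.

| Result | Domain | Exact gradients per node | Communication rounds | Samples per node |
|---|---|---|---|---|
| DRGDA, DRSGDA (at best) | Stiefel | $\kappa^4\epsilon^{-2}$ | $\frac{\kappa^4\log n}{(1-\lambda)\epsilon^2}$ | $\kappa^4\epsilon^{-4}$ |
| RGDA (one node) | manifold | $\kappa^2\epsilon^{-2}$ | – | – |
| DREAM | Euclidean | $\kappa^2\epsilon^{-2}$ | $\frac{\kappa^2\log n}{\sqrt{1-\lambda}\,\epsilon^2}$ | stronger oracle |
| **Theorem 1** | Stiefel or Euclidean | $\sqrt\kappa\epsilon^{-2}$ | $\frac{\sqrt\kappa\log(2\kappa)}{\sqrt{1-\lambda}\,\epsilon^2}$ | $\kappa\epsilon^{-4}/n$ |
| **Theorem 2** (lower bound) | Stiefel | $\sqrt\kappa\epsilon^{-2}$ | $\frac{\sqrt\kappa}{\sqrt{1-\lambda}\,\epsilon^2}$ | $\kappa\epsilon^{-4}/n$ |

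*Table 1: Leading terms for $D=L$. With stochastic gradients, our factor $\log(2\kappa)$ becomes $\log(2\kappa n)$.*

## Related Works

### Minimax Optimization and Decentralized Learning

In Euclidean space, Lin, Jin and Jordan (2020) reached $\tilde O(\sqrt\kappa\epsilon^{-2})$. Li et al. (2021) and Zhang et al. (2021) proved the corresponding lower bound using dual chains of length $\sqrt\kappa$. Under bounded variance, SAPD+ (Zhang, Aybat and Gürbüzbalaban 2022) has complexity $O(\kappa\epsilon^{-4})$. Zhou (2026) and Zhang, Wu and Yang (2026) showed that this is tight for zero-respecting methods.

Over networks, the best communication bound we know is that of DREAM (Chen, Ye and Luo 2024), shown in Table 1. DREAM also attains $O(\kappa^3\epsilon^{-3})$ samples, but under mean-squared smoothness, which we do not assume. For strongly convex minimization, Sun and Yuan (2026) combine stochastic acceleration with fast gossip.

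### Riemannian Manifold Optimization

Chen et al. (2021) and Deng and Hu (2023) studied decentralized minimization on compact manifolds. For minimax problems on one machine, Huang and Gao (2023) proposed RGDA, and Aybat, Hu and Deng (2025) proposed a retraction-free method.

The algorithm closest to ours is that of Chen, Deng and Wang (2026). They combine the moving proximal center of Zhang et al. (2020) with dual momentum, and obtain $O(\epsilon^{-3})$ for deterministic nonconvex-concave problems on one machine. Our primal and center steps are network versions of theirs. Our Lemmas 3 and 4 and the envelope estimate (16) are counterparts of their Lemmas 4.1–4.7, here with strong concavity, gradient errors and constants independent of $r$. The new parts are the stochastic network analysis and the lower bounds.

## Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\sigma_{\min}$ for the smallest singular value. A symbol without a node index denotes the family $a=(a^1,\dots,a^n)$, and $\bar a$ is its mean. The mixing matrix $W$ is symmetric and doubly stochastic, with second-largest eigenvalue $\lambda<1$. The symbols $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ hide absolute constants only.

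## Preliminaries

### Riemannian Gradients

The normal space of $\mathcal M$ at $x$ is $\{xS:S=S^\top\}$. The tangent projection is $\mathcal P_x(g)=g-x\,\mathrm{sym}(x^\top g)$, where $\mathrm{sym}(A)=(A+A^\top)/2$. The Riemannian gradient is $\mathrm{grad}_xf=\mathcal P_x(\nabla_xf)$.

### Projection

Let $\Pi(a)$ be a nearest point of $\mathcal M$ to $a$, that is, a polar factor of $a$. Let $\Pi_{\mathcal Y}$ be the projection onto $\mathcal Y$. We use the following standard perturbation bound.

**Lemma 1.** *If $\sigma_{\min}(a)\ge1/2$, then $\|\Pi(b)-\Pi(a)\|\le4\|b-a\|$ for every $b\in\mathbb R^{d\times r}$.*

### Mean and Consensus on the Stiefel Manifold

The induced mean $\hat x=\Pi(\bar x)$ minimizes $\sum_i\|\cdot-x^i\|^2$ over $\mathcal M$. For consensus we apply a polynomial $Q$ in $W$ with $Q\mathbf 1=\mathbf 1$ and $\|Q-\mathbf 1\mathbf 1^\top/n\|_2\le\delta$. One choice is the scaled Chebyshev polynomial of $[-1,\lambda]$ (Scaman et al. 2017). Another is the polynomial vanishing at every eigenvalue other than 1. So one application of $Q$ costs
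$$O\big(\min\{n,\ \log(2/\delta)/\sqrt{1-\lambda}\}\big)\tag{2}$$
communication rounds.

## Accelerated Decentralized Riemannian Gradient Descent Ascent Method

Algorithm 1 covers both the deterministic and the stochastic setting. The map $\mathrm{clip}$ is the projection onto the Frobenius ball of radius $\ell$. All projections act node by node.

**Algorithm 1 (Acc-DRGDA)**

1. **Input:** $p,\theta,Q,\{\beta_t\},\{b_t\}$. Set $x_0^i=z_0^i=x_0\in\mathcal M$, $y_0^i=v_0^i=y_0\in\mathcal Y$ and $c_0=(c_0^x,c_0^y)=0$.
2. **For** $t=0,1,\dots$ perform steps 3–8.
3. $w_t=(y_t+\theta v_t)/(1+\theta)$ and $m_t=(1-\theta)v_t+\theta w_t$.
4. Let $g_t^{x,i}$ average $b_t$ samples of $\mathrm{grad}_xf_i(x_t^i,w_t^i)$. Set $u_t^x=Q(c_t^x+g_t^x)$.
5. $x_{t+1}=\Pi\big(z_t-\mathrm{clip}(u_t^x)/p\big)$.
6. Let $g_t^{y,i}$ average $b_t$ new samples of $\nabla_yf_i(x_{t+1}^i,w_t^i)$. Set $u_t^y=Q(c_t^y+g_t^y)$.
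7. $v_{t+1}=\Pi_{\mathcal Y}\big(Qm_t+\frac\theta\mu u_t^y\big)$ and $y_{t+1}=(1-\theta)y_t+\theta v_{t+1}$.
8. $a_t=(1-\beta_t)z_t+\beta_tx_{t+1}$, $\ z_{t+1}=\Pi(Qa_t)$ and $c_{t+1}=u_t-g_t$.

Steps 4 and 6 perform gradient tracking (Nedić, Olshevsky and Shi 2017). The corrections $c_t$ have mean zero, so $\bar u_t=\bar g_t$.

Step 5 is one step on the primal problem regularized around the center $z_t$. Clipping keeps the polar factor well conditioned even when the noise is unbounded.

Steps 3 and 7 form a Nesterov step in $y$, arranged so that all queries are feasible. Step 8 moves the centers slowly, at the rate at which the dual iteration contracts.

## Convergence Analysis

### Assumptions

**Assumption 1.** Each $f_i$ is $C^1$ near $\mathrm{conv}(\mathcal M)\times\mathcal Y$, and $\nabla f_i$ is $L$-Lipschitz on this set. Moreover, $\|\mathrm{grad}_xf_i\|\le D$ on $\mathcal M\times\mathcal Y$.

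This is the smoothness assumption of Wu, Hu and Huang, read in the ambient space and with the gradient bound taken over the feasible set. Their blockwise constants give a joint constant up to a factor 2.

**Assumption 2.** For every $x\in\mathcal M$, the function $F(x,\cdot)$ is $\mu$-strongly concave on $\mathcal Y$, where $0<\mu\le L$.

Put $\kappa=L/\mu$, $\ell=L+D$, $y^*(x)=\arg\max_{y\in\mathcal Y}F(x,y)$ and $\Phi(x)=F(x,y^*(x))$. As usual, $y^*$ is $\kappa$-Lipschitz, and Danskin's theorem gives $\mathrm{grad}\,\Phi(x)=\mathrm{grad}_xF(x,y^*(x))$.

**Assumption 3.** $\Phi(x_0)-\min_{\mathcal M}\Phi\le\Delta$ and $\frac1n\sum_i\|\nabla f_i(x_0,y_0)\|^2\le G^2$.

**Assumption 4.** Each oracle call at node $i$ uses fresh independent randomness. It returns an unbiased estimate of $(\mathrm{grad}_xf_i,\nabla_yf_i)$ with variance at most $\sigma^2$. The deterministic setting is $\sigma=0$.

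### The Convergence Metric

We measure the local iterates by
$$\mathfrak M=\|\mathrm{grad}\,\Phi(\hat x)\|^2+\frac{\ell^2}n\sum_i\|x^i-\hat x\|^2+\frac{L^2}n\sum_i\|y^i-y^*(\hat x)\|^2,$$
and call them $\epsilon$-stationary if $\mathbb E\mathfrak M\le\epsilon^2$. Since $\|\mathrm{grad}_xF(\hat x,\bar y)\|^2\le2\mathfrak M$, this controls the squared gradient, consensus and dual errors considered by Wu, Hu and Huang. We read their threshold $\epsilon^2$ as applying to these squares.

### Convergence Analysis of the Acc-DRGDA Algorithm

The next lemma shows that $\ell$ governs smoothness along $\mathcal M$, with no dependence on $r$. All proofs are in the supplementary materials.

**Lemma 2.** *Under Assumption 1, for $f\in\{f_1,\dots,f_n,F\}$, $x,x'\in\mathcal M$ and $y,y'\in\mathcal Y$,*
$$|f(x',y)-f(x,y)-\langle\mathrm{grad}_xf(x,y),x'-x\rangle|\le2\ell\|x'-x\|^2,\tag{3}$$
$$\|\mathrm{grad}_xf(x,y)-\mathrm{grad}_xf(x',y')\|\le9\ell\|x-x'\|+L\|y-y'\|.\tag{4}$$

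Let $\gamma>0$ be a sufficiently small absolute constant. Let $\omega=1$ if $\sigma=0$, and $\omega=n$ otherwise. Set
$$p=1000\ell,\quad\theta=\frac1{4\sqrt\kappa},\quad\beta=\gamma\theta,\quad\delta=\frac{\gamma^2}{\kappa^2\sqrt\omega},\quad b=\frac{\ell\sigma^2}{nL\theta\epsilon^2},\quad\Lambda=\log\Big(2\kappa+\frac{G^2}{\mu\Delta}\Big).$$
Put $T_0=\lceil8\Lambda/\theta\rceil$ and $T=\lceil\ell\Delta/(\theta\epsilon^2)\rceil$. Draw a shared index $\tau$ uniformly from $\{T_0,\dots,T_0+T-1\}$, and use
$$(\beta_t,b_t)=\begin{cases}(0,\ 1+\lfloor b\rfloor),&t<T_0,\\(\beta,\ 1+\lfloor b\rfloor),&T_0\le t<\tau,\\(0,\ 1+\lfloor\kappa^2b\rfloor),&\tau\le t<\tau+T_0.\end{cases}$$

**Theorem 1.** *Under Assumptions 1–4, let $0<\epsilon^2\le\ell\Delta$. The iterates of Algorithm 1 at time $\tau+T_0$ satisfy $\mathbb E\mathfrak M=O(\epsilon^2)$. The number of oracle calls per node is*
$$O\Big(\sqrt\kappa\Big(\frac{\ell\Delta}{\epsilon^2}+\Lambda\Big)+\frac{\ell\sigma^2}{n\mu\epsilon^2}\Big(\frac{\ell\Delta}{\epsilon^2}+\kappa^2\Lambda\Big)\Big),$$
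*and the number of communication rounds is*
$$O\Big(\sqrt\kappa\Big(\frac{\ell\Delta}{\epsilon^2}+\Lambda\Big)\min\Big\{n,\ \frac{\log(2\kappa\omega)}{\sqrt{1-\lambda}}\Big\}\Big).$$

**Remark 1.** Dividing $\epsilon$ by an absolute constant gives an $\epsilon$-stationary output. Since $\Lambda$ does not depend on $\epsilon$, the terms containing it are of lower order as $\epsilon\to0$.

**Remark 2.** Theorem 1 also holds for $\mathcal M=\mathbb R^d$, with $\ell=L$ and no gradient bound. Take $\Pi$ and $\mathrm{clip}$ to be the identity. Lemmas 1 and 2 are then immediate, all normal components vanish, and the estimates of singular values and of distances to $\mathcal M$ are not needed. Second moments are finite by induction, and the rest of the proof is unchanged.

### Lower Bounds

Consider algorithms with fixed budgets of *oracle rounds*, in which every node makes one call, and of *communication rounds*, in which neighbors exchange arbitrary messages. A node *knows* a row of $x$ or a coordinate of $y$ if it is nonzero in the initial point or in one of the node's oracle answers. In a communication round, a node also learns whatever its neighbors know.

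An algorithm, possibly randomized, is *zero-respecting* if the queries and output of each node are feasible and vanish outside what that node knows. This is the network form of the class of Carmon et al. (2020). On the instances below it contains Algorithm 1, because polar factors can be chosen on the known rows and $\mathcal Y$ is a product of centered balls.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $D_*=\min\{D,\kappa L\}$, and suppose that $\kappa\ge1/c$, $\Delta\le cD_*$ and $\epsilon^2\le cD_*\Delta$. For all $n,r\ge1$, $\sigma\ge0$ and $d\ge r+D_*\Delta/\epsilon^2$, there is an instance on the $n$-node ring that satisfies Assumptions 1–4, with $G^2=O(\mu D_*)$ and every $f_i$ $\mu$-strongly concave in $y$. On it, every zero-respecting algorithm with an $\epsilon$-stationary output needs*
$$\Omega\Big(\frac{\sqrt\kappa D_*\Delta}{\epsilon^2}+\frac{D_*^2\Delta\sigma^2}{n\mu\epsilon^4}\Big)\ \text{oracle rounds and}\quad\Omega\Big((n-1)\frac{\sqrt\kappa D_*\Delta}{\epsilon^2}\Big)\ \text{communication rounds.}$$

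**Remark 3.** If $L\le D\le\kappa L$, then $D_*\le\ell\le2D_*$, so the leading terms of Theorem 1 are optimal on rings up to absolute constants. A ring with uniform weights has $1-\lambda=\Theta(n^{-2})$. Hence a communication bound stated in terms of $\lambda$ can improve on Theorem 1 by at most its logarithm.

**Remark 4.** For $D=\kappa L$, the oracle bound is $\Omega(\kappa^{3/2}L\Delta\epsilon^{-2}+\kappa^3L\Delta\sigma^2\epsilon^{-4}/n)$. This holds already on the sphere with $n=1$. The Euclidean rates, which need no gradient bound, therefore do not extend to compact manifolds.

## Conclusion

We gave an accelerated decentralized method for Problem (1) and showed that its leading oracle and communication costs are optimal on rings when $L\le D\le\kappa L$. The lower bound concerns zero-respecting algorithms in high dimension. We leave open the exact dependence on $D$ outside this range, and whether the logarithm can be removed on general graphs. The results are theoretical, and we report no experiments.

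## References

- Arjevani, Carmon, Duchi, Foster, Srebro and Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Aybat, Hu and Deng (2025). A retraction-free method for nonsmooth minimax optimization over a compact manifold. arXiv:2510.22065.
- Carmon, Duchi, Hinder and Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Chen, Deng and Wang (2026). A single-loop projected method for nonconvex–concave minimax optimization on compact manifolds. arXiv:2612.16635.
- Chen, Garcia, Hong and Shahrampour (2021). Decentralized Riemannian gradient descent on the Stiefel manifold. *ICML*.
- Chen, Ye and Luo (2024). An efficient stochastic algorithm for decentralized nonconvex-strongly-concave minimax optimization. *AISTATS*.
- Deng and Hu (2023). Decentralized projected Riemannian gradient method for smooth optimization on compact submanifolds. arXiv:2304.08241.
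- Huang and Gao (2023). Gradient descent ascent for minimax problems on Riemannian manifolds. *IEEE TPAMI*.
- Li, Tian, Zhang and Jadbabaie (2021). Complexity lower bounds for nonconvex-strongly-concave min-max optimization. *NeurIPS*.
- Lin, Jin and Jordan (2020). Near-optimal algorithms for minimax optimization. *COLT*.
- Nedić, Olshevsky and Shi (2017). Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optim.*
- Scaman, Bach, Bubeck, Lee and Massoulié (2017). Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*.
- Sun and Yuan (2026). Accelerated decentralized stochastic gradient descent for strongly convex optimization. arXiv:2606.07496.
- Wu, Hu and Huang (2023). Decentralized Riemannian algorithm for nonconvex minimax problems. arXiv:2302.03825.
- Zhang, Aybat and Gürbüzbalaban (2022). SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems. *NeurIPS*.
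- Zhang, Wu and Yang (2026). Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.
- Zhang, Xiao, Sun and Luo (2020). A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. *NeurIPS*.
- Zhang, Yang, Guzmán, Kiyavash and He (2021). The complexity of nonconvex-strongly-concave minimax optimization. *UAI*.
- Zhou (2026). Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. arXiv:2609.30877.

## Supplementary Materials

### A. Proofs of Lemmas 1 and 2

For $x,x'\in\mathcal M$ and symmetric $S$, expanding the product gives
$$\langle xS,x'-x\rangle=-\tfrac12\langle S,(x'-x)^\top(x'-x)\rangle.\tag{5}$$

**Proof of Lemma 1.** Write $a=xS$ with $x=\Pi(a)$ and $S\succeq I/2$. The point $x'=\Pi(b)$ maximizes $\langle b,\cdot\rangle$ on $\mathcal M$. By (5),
$$0\le\langle b,x'-x\rangle\le\|b-a\|\|x'-x\|-\tfrac14\|x'-x\|^2.\qquad\square$$

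**Proof of Lemma 2.** Write $\nabla_xf(x,y)=\mathrm{grad}_xf(x,y)+xS$. We first show that $\|S\|_2\le3\ell$.

If $r=1$, take a unit vector $x'\perp x$. Then $x$ is tangent at $x'$, so $|S|\le D+\sqrt2L$.

If $r\ge2$, let $v,w$ be orthonormal eigenvectors of $S$ with eigenvalues $s,s'$. Put
$$\eta_\pm=x(vv^\top\pm ww^\top),\qquad x_\pm=x(I-vv^\top-ww^\top+vw^\top\mp wv^\top)\in\mathcal M.$$
The matrix $x_\pm^\top\eta_\pm=wv^\top-vw^\top$ is skew, so $\eta_\pm$ is tangent at $x_\pm$. Also $\|x_\pm-x\|=2$ and $\|\eta_\pm\|=\sqrt2$. Hence
$$|s\pm s'|=|\langle\nabla_xf(x,y),\eta_\pm\rangle|\le\sqrt2(D+2L)\le3\ell,$$
and so $|s|\le3\ell$.

Now (3) follows from the Euclidean Taylor bound and (5). For (4), combine $\|\nabla_xf\|_2\le4\ell$ with $\|\mathcal P_x(g)-\mathcal P_{x'}(g)\|\le2\|g\|_2\|x-x'\|$ and the Lipschitz continuity of $\nabla f$. $\square$

### B. The Regularized Problem

For $z\in\mathcal M$ define
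$$K(x,y,z)=F(x,y)+\tfrac p2\|x-z\|^2,\qquad\psi(y,z)=\min_{x\in\mathcal M}K(x,y,z),$$
$$P(z)=\min_{x\in\mathcal M}\big\{\Phi(x)+\tfrac p2\|x-z\|^2\big\},\qquad\Gamma(y,z)=P(z)-\psi(y,z)\ge0.$$
Let $x(y,z)$ attain $\psi(y,z)$. As a minimum of $\mu$-strongly concave functions, $\psi(\cdot,z)$ is $\mu$-strongly concave. Let $y_z$ be its maximizer and put $x_z=x(y_z,z)$. Our error measure is
$$E(x,y,v;z)=\Gamma(y,z)+\tfrac\mu2\|v-y_z\|^2+p\|x-x(y,z)\|^2.$$

**Lemma 3.** *Let $x,z,z'\in\mathcal M$, $y,v\in\mathcal Y$ and $a\in\mathbb R^{d\times r}$, and write $E=E(x,y,v;z)$.*

*(a) We have $\|x(y,z)-z\|\le3\|\mathrm{grad}_xF(z,y)\|/p\le0.003$, and*
$$\tfrac p4\|x-x(y,z)\|^2\le K(x,y,z)-\psi(y,z)\le p\|x-x(y,z)\|^2,\tag{6}$$
$$\|\Pi(a)-x(y,z)\|\le4\big\|a-z+\mathrm{grad}_xF(x(y,z),y)/p\big\|.\tag{7}$$

*(b) The point $x_z$ attains $P(z)$, $y_z=y^*(x_z)$, and $\|\mathrm{grad}\,\Phi(x_z)\|\le p\|z-x_z\|$. Moreover, $p\|x-x_z\|^2\le5E$, and $\mu\|u-y_z\|^2\le2E$ for every $u$ on the segment $[y,v]$.*

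*(c) $\sqrt{E(x,y,v;z')}\le\sqrt E+6\sqrt p\,\|z'-z\|$ and $\|x_{z'}-x_z\|\le14\|z'-z\|$.*

**Proof.** (a) Let $x^\circ=x(y,z)$. The inequality $K(x^\circ,y,z)\le K(z,y,z)$ and (3) give $(p/2-2\ell)\|x^\circ-z\|\le\|\mathrm{grad}_xF(z,y)\|$. This proves the first claim.

Stationarity of $x^\circ$ reads
$$\mathrm{grad}_xF(x^\circ,y)+p(x^\circ-z)=p\,x^\circ S,\tag{8}$$
where $S=\mathrm{sym}(x^{\circ\top}(x^\circ-z))$ and $\|S\|_2\le0.003$. By (3), (5) and (8), the middle term of (6) differs from $\frac p2\|x-x^\circ\|^2$ by at most $0.004p\|x-x^\circ\|^2$. This proves (6) and the uniqueness of $x^\circ$.

By (8), $z-\mathrm{grad}_xF(x^\circ,y)/p=x^\circ(I-S)$, whose polar factor is $x^\circ$. Lemma 1 gives (7).

Now take $a=z'-\mathrm{grad}_xF(x(y',z'),y')/p$ in (7). Using (4) and $36\ell/p\le1/25$, we also get
$$\|x(y',z')-x(y,z)\|\le5\|z'-z\|+\tfrac{5L}p\|y'-y\|.\tag{9}$$

(b) Let $y'=y_z+t(y-y_z)$ with $t\downarrow0$. By (9),
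$$0\ge\psi(y',z)-\psi(y_z,z)\ge F(x(y',z),y')-F(x(y',z),y_z)=t\langle\nabla_yF(x_z,y_z),y-y_z\rangle+o(t).$$
So $y_z=y^*(x_z)$. It follows that $P(z)\le K(x_z,y_z,z)=\psi(y_z,z)\le P(z)$. The gradient bound is the tangent part of (8).

Strong concavity gives $\Gamma(y,z)\ge\frac\mu2\|y-y_z\|^2$. From $K(x_z,y,z)\le P(z)$ and (6) we get $\Gamma(y,z)\ge\frac p4\|x_z-x(y,z)\|^2$. The remaining claims follow by Cauchy–Schwarz and convexity.

(c) Put $h=\|z'-z\|$. Use $x_z$ as a test point for $P(z')$, and $x(y,z')$ as a test point for $\psi(y,z)$. With (9), this gives
$$\Gamma(y,z')\le\Gamma(y,z)+p\langle x(y,z')-x_z,z'-z\rangle\le\Gamma(y,z)+2\sqrt{p\Gamma(y,z)}\,h+5ph^2.$$
Hence $\sqrt\Gamma$ grows by at most $\sqrt{5p}\,h$. Taking $y=y_z$ gives $\frac\mu2\|y_z-y_{z'}\|^2\le5ph^2$.

The square roots of the three terms of $E$ thus grow by at most $\sqrt{5p}\,h$, $\sqrt{5p}\,h$ and $5\sqrt p\,h$. Minkowski's inequality proves the first claim. For the second, apply the first to $E(x_z,y_z,y_z;z)=0$ and use (b). $\square$

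For a pair of gradient blocks, put $\|(\zeta,\xi)\|_*^2=\|\zeta\|^2/p+\|\xi\|^2/L$.

**Lemma 4.** *Let $x,z\in\mathcal M$, $y,v\in\mathcal Y$, $w=(y+\theta v)/(1+\theta)$ and $m=(1-\theta)v+\theta w$. For arbitrary errors $\zeta,\xi$, let*
$$x^+=\Pi\Big(z-\frac{\mathrm{grad}_xF(x,w)+\zeta}p\Big),\qquad v^+=\Pi_{\mathcal Y}\Big(m+\frac\theta\mu\big(\nabla_yF(x^+,w)+\xi\big)\Big),$$
*and $y^+=(1-\theta)y+\theta v^+$. Then*
$$E(x^+,y^+,v^+;z)\le(1-\theta)E(x,y,v;z)+200\|(\zeta,\xi)\|_*^2+\theta\langle\xi,m-y_z\rangle.$$

**Proof.** The function $\chi(u)=P(z)-K(x^+,u,z)$ is $L$-smooth and $\mu$-strongly convex on $\mathcal Y$, and $\chi(y_z)\le0$. Let $\chi_w$ be its linearization at $w$, and put $q=\|v^+-m\|$. Since $y^+-w=\theta(v^+-m)$,
$$\chi(y^+)\le(1-\theta)\chi(y)+\theta\chi_w(v^+)+\tfrac{L\theta^2}2q^2.$$
The optimality condition of the projection, tested at $y_z$, gives
$$\theta\big(\chi_w(v^+)-\chi_w(y_z)\big)\le\tfrac\mu2\big(\|m-y_z\|^2-\|v^+-y_z\|^2-q^2\big)+\theta\langle\xi,v^+-y_z\rangle.$$
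Also $\chi_w(y_z)\le-\frac\mu2\|w-y_z\|^2$ and $\|m-y_z\|^2\le(1-\theta)\|v-y_z\|^2+\theta\|w-y_z\|^2$. Combining these four inequalities,
$$\chi(y^+)+\tfrac\mu2\|v^+-y_z\|^2\le(1-\theta)\big[\chi(y)+\tfrac\mu2\|v-y_z\|^2\big]-\tfrac{\mu-L\theta^2}2q^2+\theta\langle\xi,v^+-y_z\rangle.\tag{10}$$

Put $e=\|x-x(y,z)\|$, $e'=\|x^+-x(y,z)\|$ and $e_+=\|x^+-x(y^+,z)\|$. By (6),
$$\chi(y)\le\Gamma(y,z)-\tfrac p4e'^2,\qquad\chi(y^+)\ge\Gamma(y^+,z)-pe_+^2.$$
By (7) at $y^+$ and (4),
$$e_+\le\tfrac1{25}(e+e'+e_+)+\tfrac4p(L\theta q+\|\zeta\|).$$
Solving for $e_+$ and squaring gives
$$2pe_+^2\le\tfrac p{72}(e^2+e'^2)+L\theta^2q^2+\tfrac{200}p\|\zeta\|^2.$$
Add this to (10). The total coefficient of $e'^2$ is negative. That of $q^2$ is at most $-\mu/4$, because $L\theta^2=\mu/16$. The bound $\theta\langle\xi,v^+-m\rangle\le\frac\mu4q^2+\|\xi\|^2/(16L)$ completes the proof. $\square$

### C. One Iteration on the Network

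We treat each node as running the step of Lemma 4 around its own center, and then average over the nodes. This needs only mean-square agreement, which is why no factor $\log n$ appears when $\sigma=0$.

For a random family $a$, write $[a]^2=\frac1n\sum_i\mathbb E\|a^i\|^2$ and
$$\mathcal D(a)=[a-\bar a]^2=\frac1{2n^2}\sum_{i,j}\mathbb E\|a^i-a^j\|^2.$$
Then $\mathcal D(Qa)\le\delta^2\mathcal D(a)$ and $[Qa-a]^2\le4\mathcal D(a)$. A star indicates use of the norm $\|\cdot\|_*$.

Let $\hat g_t^i$ be the exact value of $(\mathrm{grad}_xf_i,\nabla_yf_i)$ at $(x_t^i,w_t^i)$. Let $A_t,\tilde A_t,S_t,P_t$ be the expected node averages of
$$E(x_t^i,y_t^i,v_t^i;z_t^i),\qquad E(x_{t+1}^i,y_{t+1}^i,v_{t+1}^i;z_t^i),\qquad p\|z_t^i-x_{z_t^i}\|^2,\qquad P(z_t^i),$$
respectively. They are finite by compactness. Define
$$C_t=p\mathcal D(x_t)+64p\mathcal D(z_t)+L\mathcal D(y_t)+L\mathcal D(v_t),\qquad H_t=\mathcal D_*(c_t+\hat g_t),\qquad J_t=\mathcal D_*(u_t),$$
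$$U_t=A_t+\frac\kappa\gamma C_t+\frac{\gamma\theta}{\kappa\omega}H_t,\qquad N_t=\frac{\sigma^2}{nLb_t}.$$

**Lemma 5.** *Let $\gamma$ be small enough, and consider any fixed schedule with $\beta_t\in\{0,\beta\}$. With hidden constants independent of $\gamma$,*
$$U_{t+1}\le(1-\theta/4)U_t+O(\gamma\beta_tS_t+N_t).$$
*If $\beta_t=\beta$, then also*
$$P_{t+1}\le P_t-\tfrac\beta4S_t+O(\theta U_t+N_t).$$

**Proof.** We omit the subscript $t$ on capital letters. We often use $1/\kappa=16\theta^2$.

*Step 1: tracking.* By (4), changing the arguments by $(\mathrm dx,\mathrm dy)$ changes $(\mathrm{grad}_xf_i,\nabla_yf_i)$ by $O(p\|\mathrm dx\|^2+L\|\mathrm dy\|^2)$ in squared $*$-norm. Lemma 3(b) at the center $z_t^i$ gives
$$p[x_{t+1}-x_t]^2+L[w_{t+1}-w_t]^2\lesssim\kappa(A+\tilde A).$$
The local sampling error is $O(nN)=O(\omega N)$. Hence $[g_t-\hat g_t]_*^2$ and $[\hat g_{t+1}-g_t]_*^2$ are both $O(\kappa(A+\tilde A)+\omega N)$. Since $u_t=Q(c_t+g_t)$ and $c_{t+1}=u_t-g_t$,
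$$J\lesssim\delta^2\big(H+\kappa(A+\tilde A)+\omega N\big),\qquad H_{t+1}\lesssim J+\kappa(A+\tilde A)+\omega N.\tag{11}$$

*Step 2: consensus.* Every matrix projected in step 5 is within $0.001$ of $z_t^i$. So $\|x_{t+1}^i-z_t^i\|\le0.002$, and Lemma 1 applied to pairs of nodes gives
$$p\mathcal D(x_{t+1})\le32p\mathcal D(z_t)+32J,\qquad p\mathcal D(a_t)\lesssim C+J.$$

We claim that on every sample path the root-mean-square deviation of $z_t$ from $\bar z_t$ is at most $1/4$. This holds at $t=0$. If it holds at $t$, then $\bar a_t$ is within $0.252$ of some $z_t^i$, so $\sigma_{\min}(\bar a_t)\ge1/2$. By Lemma 1,
$$\sum_i\|z_{t+1}^i-\Pi(\bar a_t)\|^2\le16\delta^2\sum_i\|a_t^i-\bar a_t\|^2\le16\delta^2n(0.252)^2.$$
For $\delta\le1/8$ this proves the claim at $t+1$. It also shows that $\mathcal D(z_{t+1})\le16\delta^2\mathcal D(a_t)$.

Since $\Pi_{\mathcal Y}$ is nonexpansive, $L\mathcal D(v_{t+1})\lesssim\delta^2C+\kappa J$. By convexity, $\mathcal D(y_{t+1})\le(1-\theta)\mathcal D(y_t)+\theta\mathcal D(v_{t+1})$. Summing the four deviations gives
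$$C_{t+1}\le(1-\theta)C+O(\delta^2C+\kappa J).\tag{12}$$

*Step 3: the local errors.* Node $i$ performs the step of Lemma 4 with
$$\zeta^i=\mathrm{clip}(u_t^{x,i})-\mathrm{grad}_xF(x_t^i,w_t^i),\qquad\xi^i=u_t^{y,i}-\nabla_yF(x_{t+1}^i,w_t^i)+\tfrac\mu\theta(Qm_t-m_t)^i.$$
The true gradient lies in the clipping ball, so removing the clipping can only increase $\|\zeta^i\|$.

Because $\bar u_t=\bar g_t$, the difference between $u_t^i$ and the gradient of $F$ at node $i$'s query is the sum of three terms:

- the deviation $u_t^i-\bar u_t$;
- the network average of the sampling errors;
- the average over $j$ of the change in the gradient of $f_j$ between the queries of nodes $j$ and $i$.

Their mean squared $*$-norms are $J$, $O(N)$ and $O(C+J)$. The last term of $\xi^i$ contributes $O(\mu\mathcal D(m_t))=O(C)$. Thus $[(\zeta,\xi)]_*^2\lesssim C+J+N$.

Write $\xi^i=\xi_0+\xi_1^i$, where $\xi_0$ is the averaged sampling error of step 6. It is conditionally centered, so $\mathbb E\langle\xi_0,m_t^i-y_{z_t^i}\rangle=0$. The remainder satisfies $[\xi_1]^2\lesssim L(C+J)$, and
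$$\theta\langle\xi_1^i,m_t^i-y_{z_t^i}\rangle\le\tfrac{\theta\mu}4\|m_t^i-y_{z_t^i}\|^2+\tfrac\theta\mu\|\xi_1^i\|^2.$$
Lemma 4, Lemma 3(b) and $\theta\kappa\ge1/4$ now yield
$$\tilde A\le(1-\theta/2)A+O\big(\theta\kappa(C+J)+N\big).\tag{13}$$

*Step 4: combination.* Substituting $\delta^2=\gamma^4/(\kappa^4\omega)$ in (11) gives
$$\frac{\kappa^2}\gamma J\lesssim\gamma\theta(U+\tilde A)+N.$$
Add (13), (12) and the second part of (11), with the weights used in $U$. The coefficient of $J$ in the sum is $O(\kappa^2/\gamma)$. Also $\theta\kappa C\le\gamma\theta U$ and $\delta^2\lesssim\gamma\theta$. Therefore
$$\tilde A+\frac\kappa\gamma C_{t+1}+\frac{\gamma\theta}{\kappa\omega}H_{t+1}\le(1-\theta/2)U+O\big(\gamma\theta(U+\tilde A)+N\big).\tag{14}$$
For small $\gamma$ this implies $\tilde A\lesssim U+N$, so the last term of (14) is $O(\gamma\theta U+N)$. For $\pi=Qa_t-a_t$ we then have
$$p[\pi]^2\lesssim C+J\lesssim\gamma\theta^2(U+N).\tag{15}$$

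*Step 5: moving the centers.* Since $z_t^i\in\mathcal M$,
$$\|z_{t+1}^i-z_t^i\|\le2\|(Qa_t)^i-z_t^i\|\le2\beta_t\|x_{t+1}^i-z_t^i\|+2\|\pi^i\|.$$
By Lemma 3(b) and (15),
$$p[z_{t+1}-z_t]^2\lesssim\beta_t^2(S+\tilde A)+\gamma\theta^2(U+N).$$
Lemma 3(c) and Young's inequality give
$$A_{t+1}\le(1+\theta/8)\tilde A+O\big(\gamma\beta_tS+\gamma\theta(U+N)\big).$$
Combine this with (14) and $(1+\theta/8)(1-\theta/2)\le1-3\theta/8$. For small $\gamma$ we obtain the first claim.

*Step 6: descent.* Let $\beta_t=\beta$. Fix a node, and write $z=z_t^i$, $z^+=z_{t+1}^i$, $s=\|z-x_z\|\le0.003$ and $a=(1-\beta)z+\beta x_z$. Then
$$a^\top a=I-\beta(1-\beta)(x_z-z)^\top(x_z-z),$$
so $\mathrm{dist}(a,\mathcal M)\le\|I-a^\top a\|\le\beta s^2$.

Put $\eta=\|(Qa_t)^i-a\|\le\beta\|x_{t+1}^i-x_z\|+\|\pi^i\|$. As $z^+$ is a nearest point to $(Qa_t)^i$,
$$\|z^+-x_z\|\le(1-\beta)s+\beta s^2+2\eta\le(1-\beta/2)s+2\eta.$$
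By convexity, $\|z^+-x_z\|^2\le(1-\beta/2)s^2+8\eta^2/\beta$. Using $x_z$ as a test point for $P(z^+)$ gives
$$P(z^+)\le P(z)-\tfrac\beta4ps^2+\tfrac{4p}\beta\eta^2.\tag{16}$$
By Lemma 3(b) and (15), the expected node average of the last term is $O(\beta\tilde A+p[\pi]^2/\beta)=O(\theta U+N)$. $\square$

### D. Proof of Theorem 1

*First phase.* At the start, $C_0=0$ and $H_0\le G^2/L$. Put $e=\|x_0-x(y_0,x_0)\|\le3G/p$. By (6) and strong concavity,
$$\Gamma(y_0,x_0)\le\Phi(x_0)-F(x_0,y_0)+pe^2\lesssim G^2/\mu.$$
Since $A_0\le2\Gamma(y_0,x_0)+pe^2$, we get $U_0\lesssim G^2/\mu$.

In the first two phases, $N_t\le\theta\epsilon^2/\ell$. Lemma 5 therefore gives $U_{T_0}\lesssim e^{-2\Lambda}G^2/\mu+\epsilon^2/\ell\lesssim\Delta$. All centers still equal $x_0$ at time $T_0$. Hence $P_{T_0}\le\Phi(x_0)$, while $P_t\ge\min\Phi$ for every $t$.

*Second phase.* Consider the run that keeps $\beta_t=\beta$ for all $T$ steps. It agrees with the actual run up to time $\tau$. Summing both inequalities of Lemma 5 over these steps gives
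$$\theta\sum_tU_t\lesssim\Delta+\gamma\beta\sum_tS_t+\frac{T\theta\epsilon^2}\ell,\qquad\beta\sum_tS_t\lesssim\Delta+\theta\sum_tU_t+\frac{T\theta\epsilon^2}\ell.$$
The hidden constants do not depend on $\gamma$. Substitute the first inequality into the second, and fix $\gamma$ small enough to absorb the term $\gamma\beta\sum_tS_t$. From now on $\gamma$ is an absolute constant. Dividing by $\theta T$ gives
$$\mathbb E_\tau(S_\tau+U_\tau)\lesssim\epsilon^2/\ell.\tag{17}$$

*Third phase.* Condition on $\tau$, and put $t'=\tau+T_0$. Now $\beta_t=0$ and $N_t\le\theta\epsilon^2/(\kappa^2\ell)$, so Lemma 5 gives
$$\kappa^2U_{t'}\lesssim U_\tau+\epsilon^2/\ell.$$
By Steps 2 and 5 above, $\mathcal D(z_{t+1})\le\mathcal D(z_t)/4$ and $[z_{t+1}-z_t]\le4\mathcal D(z_t)^{1/2}$ in this phase. Summing the geometric series gives $p[z_{t'}-z_\tau]^2\lesssim U_\tau$. Lemma 3(c) then yields $S_{t'}\lesssim S_\tau+U_\tau$.

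*The output.* All variables are now taken at time $t'$. The minimizing property of $\hat x$ gives $[x-\hat x]^2\le2\mathcal D(x)\lesssim U_{t'}/p$. With Lemma 3(b),
$$\frac1n\sum_i\mathbb E\big(p\|\hat x-x_{z^i}\|^2+\mu\|y^i-y^*(x_{z^i})\|^2\big)\lesssim U_{t'}.$$
The map $y^*$ is $\kappa$-Lipschitz, so $\mathrm{grad}\,\Phi$ is $10\kappa\ell$-Lipschitz by (4). Compare $\hat x$ with each $x_{z^i}$, use $\|\mathrm{grad}\,\Phi(x_{z^i})\|\le p\|z^i-x_{z^i}\|$, and average over $i$. This gives
$$\mathbb E[\mathfrak M\mid\tau]\lesssim\ell S_{t'}+\kappa^2\ell U_{t'}\lesssim\ell(S_\tau+U_\tau)+\epsilon^2.$$
By (17), $\mathbb E\mathfrak M\lesssim\epsilon^2$.

*The cost.* There are at most $T+2T_0$ iterations. Each applies $Q$ four times, at the cost (2). Each node makes at most $2(1+b)(T+T_0)+2(1+\kappa^2b)T_0$ oracle calls. Since $b/\theta=16\ell\sigma^2/(n\mu\epsilon^2)$, the stated bounds follow. $\square$

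### E. Proof of Theorem 2

The construction uses several known devices:

- a variant of the chain of Carmon et al. (2020), placed in the dual variable as in the quadratic lifting of Zhang, Wu and Yang (2026);
- dual paths of length $\sqrt\kappa$ (Li et al. 2021; Zhang et al. 2021);
- links that alternate between distant nodes (Scaman et al. 2017);
- the Bernoulli oracle of Arjevani et al. (2023).

The new point is that the primal quadratic term of the lifting is constant on $\mathcal M$. Deleting it lets the chain have curvature of order $D_*$, up to $\kappa L$, while $F$ stays $L$-smooth. Symbols introduced in this section are local to it.

*Step 1: the chain.* Fix a nondecreasing $C^2$ function $\Psi$ that equals 0 on $(-\infty,1/2]$ and 1 on $[1,\infty)$. Put
$$\varphi(u,v)=\Psi(-u)(2-\arctan v)-\Psi(u)(2+\arctan v).$$
Both partial derivatives are nonpositive, and both vanish when $u=0$. If $|u|\ge1$ and $|v|\le3$, then $\partial_2\varphi\le-1/10$. Let $B\ge1$ bound $|\varphi|$, $\|\nabla\varphi\|$ and $\|\nabla^2\varphi\|_2$, and put $\alpha=24B+6$.

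For a small absolute constant $\nu$, set
$$\rho=\nu D_*,\qquad N=\lfloor\nu\sqrt\kappa\rfloor,\qquad s=\frac{60\epsilon}\rho,\qquad T=\Big\lfloor\frac\Delta{2B\rho s^2}\Big\rfloor.$$
If $c$ is small enough in terms of $\nu$, the hypotheses give $N\ge1$, $T\ge2$, $d\ge T+r$ and $s\sqrt T\le1/(80B)$.

The dual variable is $y=s\sqrt{\rho/\mu}\,(a,w/\sqrt N)$, where $a\in\mathbb R^d$ and $w=(w_{j,k})_{1\le j\le T,\,1\le k\le N}$. Write $w_{j,0}=a_j$ and $w_{0,N}=1$. Let $x_1$ be the first column of $x$, and put $\xi=x_1/s$. Define $F=\rho s^2h$, where
$$h=\alpha\langle\xi,a\rangle-\frac\alpha2\|a\|^2-\frac{\alpha N}2\sum_{j=1}^T\sum_{k=1}^N(w_{j,k}-w_{j,k-1})^2+\sum_{j=1}^T\varphi(w_{j-1,N},a_j).$$
Let $\mathcal Y=\{s\|a\|\le2,\ \|w\|\le R\}$, with $R$ chosen in Step 3. Start from $y_0=0$ and $x_0=(e_{T+1},\dots,e_{T+r})$.

*Step 2: the local functions.* On $\mathbb R^{N+1}$ consider the forms
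$$q(u)=u_0^2+N\sum_{k=1}^N(u_k-u_{k-1})^2,\qquad q^\circ(u)=u_0^2+u_N^2+\frac1N\sum_{k=1}^Nu_k^2.$$
Cauchy–Schwarz gives $u_k^2\le2q(u)$, so $q^\circ\le5q$. Hence $q-q^\circ/6$ is positive definite and tridiagonal, with diagonal entries at most $2N$. Its bidiagonal Cholesky factor writes it as $\sum_{k=1}^Nq_k(u_{k-1},u_k)$, where each $q_k$ is positive semidefinite with coefficients $O(N)$.

It follows that $h$ is the sum of
$$h_0=\alpha\langle\xi,a\rangle-\frac\alpha2\sum_{j>T}a_j^2-\frac\alpha{12}\sum_{j\le T}q^\circ(w_{j,0},\dots,w_{j,N})$$
and of the *links* $\varphi(w_{j-1,N},a_j)$ and $-\frac\alpha2q_k(w_{j,k-1},w_{j,k})$. Order the chain variables as $a_1,w_{1,1},\dots,w_{1,N},a_2,\dots,w_{T,N}$. Number each link by the position of its later variable.

For $n=1$, put $h_1=h$. For $n\ge2$, take the arcs $I_0=\{1,\dots,\lceil n/4\rceil\}$ and $I_1=\lfloor n/2\rfloor+I_0$. Their distance on the ring is at least $(n-1)/4$. For $i\in I_0$, let $h_i$ be $h_0$ plus the even links, each weighted by $n/\lceil n/4\rceil\le4$. For $i\in I_1$, use the odd links in the same way. At all other nodes let $h_i=h_0$. The functions $f_i=\rho s^2h_i$ average to $F$.

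Measure $(a,w)$ in the norm $(\|a\|^2+\|w\|^2/N)^{1/2}$. The quadratic links are concave and $\alpha/6=4B+1$, so each $h_i$ is 1-strongly concave in this norm. Its Hessian in $(a,w)$ has norm $O(N^2)$. Therefore $f_i$ is $\mu$-strongly concave in $y$, and
$$\|\nabla_{yy}^2f_i\|_2=O(N^2\mu),\qquad\|\nabla_{xy}^2f_i\|_2=\alpha\sqrt{\rho\mu}\le\alpha\sqrt\nu L,\qquad\nabla_{xx}^2f_i=0.$$
On $\mathcal Y$ we also have $\|\nabla_xf_i\|=\alpha\rho s\|a\|\le2\alpha\nu D$. So Assumptions 1 and 2 hold for small $\nu$. Finally, $\|\nabla f_i(x_0,0)\|=O(\sqrt{\rho\mu})$.

*Step 3: the value function.* At the unconstrained maximizer of $h$ over $(a,w)$, the differences $w_{j,k}-w_{j,k-1}$ do not depend on $k$. The remaining optimality conditions are
$$\alpha(w_{j,N}-a_j)=\partial_1\varphi(w_{j,N},a_{j+1}),$$
$$\alpha(a_j-\xi_j)=g_j:=\partial_2\varphi(w_{j-1,N},a_j)+\partial_1\varphi(w_{j,N},a_{j+1}).$$
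The $\partial_1$ terms are absent for $j=T$, and $g_j=0$ for $j>T$.

Thus $|g_j|\le2B$, and for $j\le T$ both $a_j$ and $w_{j,N}$ are within 1 of $\xi_j$. In particular, $s\|a\|\le1+s\sqrt T\le2$. By compactness of $\mathcal M$, we can choose $R$ so that all these maximizers lie in $\mathcal Y$.

Now $\alpha\langle\xi,a\rangle-\frac\alpha2\|a\|^2=\frac\alpha{2s^2}-\frac\alpha2\|a-\xi\|^2$. Testing $a=\xi$ and $w_{j,k}=\xi_j$ shows that $\max h$ is within $BT$ of $\alpha/(2s^2)$. So $\Phi$ varies by at most $2BT\rho s^2\le\Delta$ on $\mathcal M$, which gives Assumption 3.

At the maximizer, $\nabla_xF=(\alpha\rho x_1+\rho sg)e_1^\top$, and the first term is normal to $\mathcal M$. Hence $\mathrm{grad}\,\Phi(x)=\rho s\,\mathcal P_x(ge_1^\top)$. With $x_k$ denoting the columns of $x$,
$$\|\mathcal P_x(ge_1^\top)\|^2=\|(I-xx^\top)g\|^2+\tfrac12\sum_{k\ge2}\langle x_k,g\rangle^2\ge\tfrac12\|g-\langle g,x_1\rangle x_1\|^2.$$

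Suppose that row $T$ of $x$ is zero. Let $j\le T$ be the first index with $|\xi_j|\le2$. Then $|w_{j-1,N}|\ge1$ and $|a_j|\le3$, so $g_j\le-1/10$. The $j$th entry of $\langle g,x_1\rangle x_1$ has absolute value at most $2B\sqrt T\cdot2s\le1/20$. Therefore
$$\|\mathrm{grad}\,\Phi(x)\|\ge\frac{\rho s}{20\sqrt2}\ge2\epsilon.$$

Next suppose that row $T$ is zero in every output $x^i$. If $\bar x$ has full column rank, the same row of $\hat x=\bar x(\bar x^\top\bar x)^{-1/2}$ is zero. Otherwise $\|\bar x-\hat x\|\ge1$, so $\mathfrak M\ge\ell^2$. In both cases,
$$\mathfrak M\ge4\epsilon^2.\tag{18}$$

*Step 4: the oracle and the count.* Define the *level* of a point as the position of its last nonzero chain variable, or 0 if there is none. Row $j\le T$ of $x$ counts at the position of $a_j$. At a query of level $m$, the gradient of $h_0$ has level at most $m$, and all links beyond $m+1$ have zero gradient. The tangent projection adds only rows that are nonzero in $x$. So the answer has level at most $m+1$, and it reaches $m+1$ only at a node holding link $m+1$.

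Attach to every call an independent Bernoulli variable $Z$ with mean
$$\varpi=\min\{1,\ 16B^2s^2\rho\mu/\sigma^2\},$$
where $\varpi=1$ if $\sigma=0$. If the query has level $m$ and variable $m+1$ is some $a_j$, multiply that coordinate of the gradient by $Z/\varpi$. Return everything else exactly. The modified coordinate comes only from a $\varphi$-link, so its true value is at most $4Bs\sqrt{\rho\mu}$ in absolute value. Hence Assumption 4 holds.

By (18), an algorithm with an $\epsilon$-stationary output must reach the position $(T-1)(N+1)+1$ of $a_T$ with probability at least $3/4$. This has three consequences.

1. The highest level in the network grows by at most one per oracle round. So $\Omega(TN)$ oracle rounds are needed.
2. Consecutive links belong to different arcs. Each increase of the highest level after the first thus requires at least $(n-1)/4$ further communication rounds. The total is $\Omega((n-1)TN)$.
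3. Reaching each of $a_1,\dots,a_T$ requires a separate call with $Z=1$. In $k$ oracle rounds, the expected number of such calls is $nk\varpi$. Markov's inequality gives $k\ge3T/(4n\varpi)$.

Finally, $T=\Theta(D_*\Delta/\epsilon^2)$, $N=\Theta(\sqrt\kappa)$ and $1/\varpi=\Omega(D_*\sigma^2/(\mu\epsilon^2))$. Substituting these values proves the theorem. $\square$
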